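\documentclass[prx,aps,amsmath,twocolumn]{revtex4}
\usepackage{amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\LOCC}{\mathrm{LOCC}}
\newcommand{\PPT}{\mathrm{PPT}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}
\title{Entanglement and Coherence Are Independent Resources for Distillable Mixed States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Distant parties who lack a common clock need two resources to prepare a joint state: entanglement and coherence. For continuous symmetries, the resulting conversion rates are known for pure bipartite states. Here we treat mixed states of any number of finite-dimensional systems, and any compact Lie group acting by local unitaries. We prove that if the input is distillable, the optimal rate to any target under covariant local operations and classical communication (LOCC) is the smaller of the LOCC rate and the covariant rate. In particular, under the particle-number superselection rule, one protocol attains both the entanglement cost of a bipartite state and the coherence cost given by its quantum Fisher information. The formula fails for every undistillable state on which the symmetry acts trivially, once a local clock qubit is added to it. For operations with positive partial transpose we find the law that replaces it. For any input, and any target that is positive definite together with all its partial transposes, the rate is given by a condition on symmetry subgroups and a single-letter semidefinite program. Each positive partial transpose of the input contributes one constraint to this program.
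\end{abstract}
\maketitle

Entanglement theory describes what distant parties can do with local operations and classical communication (LOCC). It takes for granted that they agree on the time and on the orientation of their axes. If they do not, or if a superselection rule applies, their operations must also respect a symmetry, and states that break this symmetry become a second resource \cite{VC,KMP,BRS}. For time translations this resource is energetic coherence, and for a general group it is called asymmetry.

On its own, the second resource is now well understood in the regime of many independent and identically distributed (iid) copies. Building on results for pure states \cite{SVC,GS}, Marvian proved that the coherence cost of a periodic mixed state is its Quantum Fisher Information (QFI) \cite{Marvian}. The rates between all finite-dimensional states, for all compact Lie groups, were found later \cite{YMST,YT}. Marvian also asked whether the coherence cost must be traded against the work cost. Recent results show that it need not be \cite{decoupling,MT}.

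The same question for entanglement goes back to Schuch, Verstraete and Cirac \cite{SVC}. They showed that under particle-number conservation a pure bipartite state is characterized, up to a condition on its period, by its entanglement entropy and the variance of the local particle number. Mitsuhashi and Tajima extended this to every compact Lie group: for pure bipartite states with an entangled input, the rate is the minimum of the LOCC rate and the asymmetry rate \cite{MT} (see \cite{MTfinite} for finite groups). Their proof splits off a maximally entangled factor using the Schur--Weyl decomposition of a pure state. Mixed and multipartite states have no such normal form, and even their optimal LOCC protocols are unknown.

In this Letter we prove the minimum formula for all distillable inputs, pure or mixed, all targets, and any number of parties. The proof treats the optimal LOCC protocol as a black box. We then show that distillability is the right hypothesis. Finally, for operations with positive partial transpose (PPT) we compute the rate for arbitrary inputs, provided that the target lies in the interior of the set of PPT states. Here locality and symmetry no longer decouple.\\

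\noindent\emph{Distillable states in the iid regime}---We consider $k$ parties holding finite-dimensional systems. A compact Lie group $G$ acts on the input and on the output by tensor products $U_g$ of continuous local unitary representations. We write $\rho_g=U_g\rho U_g^\dag$ and $\Sym(\rho)=\{g:\rho_g=\rho\}$. The group acts on $n$ copies by $U_g^{\otimes n}$. A channel is covariant if it intertwines the input and output actions, and $\Cov$ is the set of such channels.

For a set $J$ of parties, $X^J$ is the partial transpose of $X$ on $J$, and $\cE^J(X)=\cE(X^J)^J$. A channel $\cE$ is PPT if $\cE^J$ is completely positive for every $J$ \cite{Rains}. All LOCC channels are PPT. For $\cO=\LOCC$ or $\PPT$ we put $\cO_G=\cO\cap\Cov$. Parties without a shared reference frame correspond to $G=G_1\times\cdots\times G_k$, with $G_j$ acting on party $j$. In that case every channel in $\LOCC_G$ can be realized with covariant local instruments, as we recall in the Supplementary Material (SM).

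For any class $\cO$ of channels, $R_\cO(\rho\to\sigma)$ is the supremum of all $r$ for which there are $\cE_n\in\cO$ with
\be\nonumber
\big\|\cE_n(\rho^{\otimes n})-\sigma^{\otimes\lceil rn\rceil}\big\|_1\to0\ \ \ \text{as } n\to\infty\ .
\ee
We call $\rho$ \emph{$\cO$-distillable} if, for each $j\neq1$, operations in $\cO$ convert $\rho$ at a positive rate to ebits between parties $1$ and $j$. This definition does not involve the symmetry. Our first result is
\begin{theorem}\label{Tmin}
Let $\cO$ be $\LOCC$ or $\PPT$, and let $\rho$ be $\cO$-distillable. Then for every state $\sigma$,
\be\label{min}
R_{\cO_G}(\rho\to\sigma)=\min\{R_\cO(\rho\to\sigma),\,R_\Cov(\rho\to\sigma)\} .
\ee
\end{theorem}
The second rate is explicit. Let $H_a$ be the generators of $G$ and $\rho=\sum_jp_j|j\rangle\langle j|$. For $0<q<1$ define
\be\nonumber
(\mathcal Q^q_\rho)_{ab}=\sum_{p_j\ne p_l}\frac{q(1-q)(p_j-p_l)^2}{qp_j+(1-q)p_l}\langle l|H_a|j\rangle\langle j|H_b|l\rangle .
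\ee
Yamaguchi and Tajima \cite{YT} proved that
\be\label{YT}
R_\Cov(\rho\to\sigma)=\sup\{r:\ \mathcal Q^q_\rho\ge r\mathcal Q^q_\sigma\ \text{ for all } q\}
\ee
if $\Sym(\rho)\subseteq\Sym(\sigma)$, and that the rate is zero otherwise. Thus, for distillable inputs, Theorem \ref{Tmin} reduces iid entanglement theory under a symmetry to ordinary entanglement theory and a single-letter formula.\\

\noindent\emph{Joint cost of a mixed state}---Consider two parties subject to the particle-number superselection rule. Then $G=U(1)\times U(1)$ is generated by the local numbers $N_A$ and $N_B$, and states commute with $N_A+N_B$. Let $F$ be the QFI with respect to $N_A$. For a pure state this is four times the variance of $N_A$, the superselection-induced variance of \cite{SVC}. Let $E$, $E_C$ and $E_D$ denote the entanglement entropy, entanglement cost and distillable entanglement, all defined without the superselection rule.
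\begin{corollary}\label{Ccost}
Let $\psi$ be a pure state with a definite total particle number and period $2\pi$ under $N_A$. For every $\sigma$ commuting with $N_A+N_B$,
\be\label{cost}
R_{\LOCC_G}(\psi\to\sigma)=\min\Big\{\frac{E(\psi)}{E_C(\sigma)},\frac{F(\psi)}{F(\sigma)}\Big\}\ ,
\ee
where $x/0=\infty$. If $\sigma$ also has period $2\pi$ under $N_A$, and $\Pi_0$ projects onto its kernel, then
\be\nonumber
R_{\LOCC_G}(\sigma\to\psi)=\min\Big\{\frac{E_D(\sigma)}{E(\psi)},\frac{4\Tr(\sigma N_A\Pi_0N_A)}{F(\psi)}\Big\}.
\ee
\end{corollary}
Ref.~\cite{SVC} defined the two costs by separate minimizations over pure-state ensembles. It showed that the superselection rule does not change the entanglement cost, and it evaluated the variance cost for direct sums of pure states. The protocol of \cite{Marvian} attains the QFI by sampling from an ensemble of minimal average variance, with no control over its entanglement. Eq.~(\ref{cost}) says that both minima can be attained at once.\\

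\noindent\emph{The role of distillability}---Take $G=U(1)$, and let $\Theta_j$ be a c-bit held by party $j$, i.e., a qubit with generator $|1\rangle\langle1|$ in the state $(|0\rangle+|1\rangle)/\sqrt2$. Suppose the parties also share a state $\omega$ on which $G$ acts trivially. For the task of moving c-bits from party $1$ to party $j$, the LOCC rate is infinite, and the covariant rate is one by Theorem 1 of \cite{Marvian}. Hence the right-hand side of Eq.~(\ref{min}) is one.
\begin{theorem}\label{Tsharp}
Suppose $G=U(1)$ acts trivially on the systems in state $\omega$. If LOCC cannot distill ebits between parties $1$ and $j\ne1$ from $\omega$ at a positive rate, then
\be
R_{\LOCC_G}(\omega\otimes\Theta_1\to\Theta_j)=0\ .
\ee
\end{theorem}
Therefore Eq.~(\ref{min}) for LOCC holds for all inputs containing $\omega$ as a tensor factor if, and only if, $\omega$ is distillable. For two parties, the rate of sending c-bits is one with any distillable state, however weakly entangled, and zero with any bound entangled state. The case without entanglement is Proposition 1 of \cite{MT}.\\

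\noindent\emph{Beyond distillable states}---What replaces the minimum formula when no ebits are available? We answer this for PPT operations and interior targets. For $a$ in the Lie algebra of $G$, let $\partial_a\rho$ be the derivative of $\rho_{\exp(ta)}$ at $t=0$. For a Hermitian $\eta$ with unit trace, let $\fX_\eta$ be the real space of Hermitian $X$ with $\Tr(\eta X)=0$. Fix a basis $\{Y_\mu\}$ of $\fX_\sigma$. Define $s(\rho\to\sigma)$ as the supremum of all $s\ge0$ for which there exist $X_\mu\in\fX_\rho$ with
\be\label{sdp1}
\Tr(X_\mu\,\partial_a\rho)=s\,\Tr(Y_\mu\,\partial_a\sigma)\ \ \ \text{for all } \mu, a\ ,
\ee
and, for every $J$ such that $\rho^J\ge0$,
\be\label{sdp2}
\big[\Tr(\rho^JX_\mu^JX_\nu^J)\big]_{\mu\nu}\le\big[\Tr(\sigma^JY_\mu^JY_\nu^J)\big]_{\mu\nu}
\ee
as complex Hermitian matrices. We set $\sup\emptyset=0$. The left-hand side of Eq.~(\ref{sdp2}) is the Gram matrix of the operators $X_\mu^J\sqrt{\rho^J}$, so taking Schur complements turns this into a semidefinite program.
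\begin{theorem}\label{Tppt}
For all states $\rho$ and $\sigma$,
\be\label{ppt}
R_{\PPT_G}(\rho\to\sigma)\le s(\rho\to\sigma)^2\ .
\ee
Equality holds if $\Sym(\rho)\subseteq\Sym(\sigma)$ and $\sigma^J$ is positive definite for every $J$, including $J=\emptyset$. If $\Sym(\rho)\not\subseteq\Sym(\sigma)$, the rate is zero.
\end{theorem}
No assumption is made on the rank or the entanglement of $\rho$, and the upper bound applies to covariant LOCC as well. The constraint with $J=\emptyset$ is that of the theory of asymmetry, whose rate is also a semidefinite program \cite{YT}. The others resemble the conditions for a Gaussian channel to be PPT \cite{GC}. They disappear for each cut across which the input is not PPT.

For two parties, every state that is not PPT is PPT-distillable \cite{EVWW}, so Theorem \ref{Tmin} applies to it. A PPT input has zero rate to a target that is not PPT, because the single-copy marginals of the output are PPT. Hence the only bipartite case left open for PPT operations is a PPT input with a target on the boundary of the set of PPT states.

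It matters that the \emph{same} operators $X_\mu$ appear in all the constraints. In the SM we give separable states $\rho$ and $\sigma$, with $\rho$ depending on $0<\epsilon<1/8$, such that
\be\label{gap}
\begin{gathered}
R_\Cov(\rho\to\sigma)\ge16\epsilon\ ,\ \ \ R_\Cov(\rho^B\to\sigma^B)\ge16\epsilon\ ,\\
R_{\PPT_G}(\rho\to\sigma)\le128\epsilon^2\ .
\end{gathered}
\ee
So Eq.~(\ref{min}) cannot be repaired by adding the asymmetry rate of the partial transposes to the minimum. The gap between $\epsilon$ and $\epsilon^2$ is similar to the one Tsang found for local measurements in stellar interferometry \cite{Tsang}.\\

\noindent\emph{Sketch of the proofs}---A covariant protocol is essentially one that converts copies of $\rho_g$ to copies of $\sigma_g$ without knowing $g$. After tomography on a small fraction of the copies, the remaining uncertainty is a group element $h$ with $\|\rho_h-\rho\|_1=O(n^{-1/2})$. By local asymptotic normality \cite{LAN,YT}, the information about $h$ is then carried by a few collective oscillator modes.

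For Theorem \ref{Tmin}, party $1$ prepares $n$ copies of the whole state $\rho$ in her own laboratory. We show that the collective modes of the shared sample and of her private sample can be exchanged, reversibly, with $o(n)$ qubits of communication. Writing the shared sample first, the protocol is
\begin{align}
\rho_h^{\otimes n}\otimes\rho^{\otimes n}&\ \to\ \rho^{\otimes n}\otimes\rho_h^{\otimes n}\nonumber\\
&\ \to\ \sigma^{\otimes m}\otimes\sigma_h^{\otimes m}\ \to\ \sigma_h^{\otimes m}\otimes\sigma^{\otimes m}\ .\label{chain}
\end{align}
In the middle step the shared state is known, so any LOCC protocol can be run on it. The unknown state is in one laboratory, so any covariant channel can be applied to it. The communication is supplied by distilling a vanishing fraction of the input. Spending sublinear entanglement on the asymmetry is the strategy of \cite{MT}; the exchange is what makes it work for general states.

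For Theorem \ref{Tppt} there may be no ebits to spend. Instead we write an explicit linear map as an integral of tensor powers, a form that partial transposition preserves. Eq.~(\ref{sdp2}) makes each of its partial transposes almost completely positive, and a local version of the de Finetti reduction \cite{CKR} removes the remaining negativity. For the converse, we pull back bounded collective observables through the channel and keep their one-body parts.\\

\noindent\emph{Conclusion}---For distillable inputs, locality and symmetry limit the iid conversion rate independently, and the QFI keeps its meaning as a cost when entanglement is counted too. For undistillable inputs the two restrictions can interact. Under PPT operations, and for interior targets, this interaction is captured by Eqs.~(\ref{sdp1}) and (\ref{sdp2}). We have not determined the rate between undistillable states under covariant LOCC, for which Eq.~(\ref{ppt}) is only an upper bound. We also do not know whether Eq.~(\ref{ppt}) is tight for boundary targets.

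\onecolumngrid
\newpage
\begin{center}
{\Large Supplementary Material}
\end{center}
\appendix

\noindent{\large\textbf{Contents}}
\begin{itemize}
\item \textbf{Section \ref{Spre}: Preliminaries.} We reduce covariant conversion to a local problem and fix notation.
\item \textbf{Section \ref{Sex}: Exchanging the fluctuations of two samples.} We construct the unitary used in Eq.~(\ref{chain}).
\item \textbf{Section \ref{Smin}: Conversion of distillable states.} We prove Theorem \ref{Tmin} and Corollary \ref{Ccost}.
\item \textbf{Section \ref{Ssharp}: Sending c-bits requires distillability.} We prove Theorem \ref{Tsharp}.
\item \textbf{Section \ref{Sup}: Upper bound for PPT operations.} We prove Eqs.~(\ref{ppt}) and (\ref{gap}).
\item \textbf{Section \ref{Slow}: Construction of PPT channels.} We prove the equality in Theorem \ref{Tppt}.
\end{itemize}

\section{Preliminaries}\label{Spre}

\subsection{Three elementary facts}
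First, for unit vectors, $1-|\langle\psi|\phi\rangle|^{2m}\le m(1-|\langle\psi|\phi\rangle|^2)$ gives
\be\label{lip}
\big\||\psi\rangle\langle\psi|^{\otimes m}-|\phi\rangle\langle\phi|^{\otimes m}\big\|_1\le2\sqrt m\,\big\||\psi\rangle-|\phi\rangle\big\|\ .
\ee

Second, $R_\Cov(\rho\to\sigma)>0$ implies $\Sym(\rho)\subseteq\Sym(\sigma)$. Indeed, if $h\in\Sym(\rho)$, then a single-copy marginal of the output is invariant under $h$ and converges to $\sigma$. This proves the last sentence of Theorem \ref{Tppt}.

Third, orbits of compact Lie groups are embedded submanifolds. If $\mathfrak m$ is a complement of the Lie algebra of $\Sym(\rho)$, then $a\mapsto\rho_{\exp a}$, with $a\in\mathfrak m$, is a chart of the orbit near $\rho$. So whenever $\rho_h$ is close enough to $\rho$, there is $a\in\mathfrak m$ with
\be\label{chart}
\rho_h=\rho_{\exp a}\ ,\qquad |a|=O(\|\rho_h-\rho\|_1)\ .
\ee
If $\Sym(\rho)\subseteq\Sym(\sigma)$, then also $\sigma_h=\sigma_{\exp a}$.

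\subsection{Reduction to a local problem}
The following two-step argument is standard in asymptotic statistics, and versions of it appear in \cite{YMST,YT}.
\begin{lemma}\label{Lloc}
Let $\cO$ be $\LOCC$ or $\PPT$, and let $r>0$. Suppose that for all $L,\epsilon>0$ and all sufficiently large $n$ there is $\cE\in\cO$ such that
\be\label{local}
\big\|\cE(\rho_h^{\otimes n})-\sigma_h^{\otimes\lceil rn\rceil}\big\|_1\le\epsilon\qquad\text{for all } h\in G\text{ with }\|\rho_h-\rho\|_1\le L/\sqrt n\ .
\ee
Then $R_{\cO_G}(\rho\to\sigma)\ge r$.
\end{lemma}
\begin{proof}
Fix $\alpha,\epsilon\in(0,1)$. Given $n'$ copies of $\rho_g$, keep $n=\lfloor(1-\alpha)n'\rfloor$ of them. Measure the others with a fixed product of informationally complete local measurements. The linear estimator $\hat\rho$ satisfies $\mathbb E\|\hat\rho-\rho_g\|_1^2\le c/(\alpha n')$, with $c$ independent of $g$. Let $\hat g$ minimize $\|\rho_{\hat g}-\hat\rho\|_1$. By Markov's inequality, with probability at least $1-\epsilon$ the element $h=\hat g^{-1}g$ satisfies $\|\rho_h-\rho\|_1\le L/\sqrt n$, where $L=2\sqrt{c/(\alpha\epsilon)}$.

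Apply $U_{\hat g}^\dag$ to each remaining copy, then apply $\cE$, and then apply $U_{\hat g}$ to each output copy. This defines $\cE'\in\cO$, which maps $\rho_g^{\otimes n'}$ to within $3\epsilon$ of $\sigma_g^{\otimes\lceil rn\rceil}$ for every $g$. Let $\mathcal U_g$ be the action of $g$ on states. The average $\int dg\ \mathcal U_g\circ\cE'\circ\mathcal U_g^{-1}$ is covariant and obeys the same error bound. By Carath\'eodory's theorem it is a finite convex combination of channels in $\cO$, so it is in $\cO_G$. Since $\epsilon$ is arbitrary, every rate below $(1-\alpha)r$ is achievable. Now let $\alpha\to0$.
\end{proof}

If $G=G_1\times\cdots\times G_k$, the group average of an LOCC protocol can be run with covariant local steps \cite{KMP}. Party $j$ prepares a register $L^2(G_j)$ in the constant function, which is invariant, and applies $\int dg\,|g\rangle\langle g|\otimes U_g^\dag$. This map intertwines the joint action with the action on the register alone, so the protocol can proceed on systems with a trivial action. At the end she applies the controlled $U_g$ to her output and discards the register. A covariant channel equals its own average, so this realizes every element of $\LOCC_G$.

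\subsection{Fock space}
For an operator $X$ on one copy, let $X_i$ be $X$ acting on copy $i$, and put
\be
\Phi_n(X)=\frac1{\sqrt n}\sum_{i=1}^nX_i\ ,\qquad \overline X=\frac1n\sum_{i=1}^nX_i\ ,\qquad w_n(X)=\Big(I+\frac{iX}{\sqrt n}\Big)^{\otimes n}.
\ee
For Hermitian $X$ we have $\|w_n(X)\|\le e^{\|X\|^2/2}$. Also $w_n(X)^J=w_n(X^J)$.

Let $\Psi$ be a unit vector in a finite-dimensional space $\mathcal K$, and let $\fh=\Psi^\perp$. On the bosonic Fock space over $\fh$, let $N$ be the number operator, $\Phi(\xi)=a(\xi)+a^\dag(\xi)$ and $W(\xi)=e^{i\Phi(\xi)}$. For coherent states $|z\rangle$,
\be\label{weyl}
W(\xi')W(\xi)=e^{-i\im\langle\xi',\xi\rangle}W(\xi'+\xi)\ ,\qquad\langle z|W(\xi)|z\rangle=e^{2i\re\langle z,\xi\rangle-\|\xi\|^2/2}\ .
\ee
We identify the symmetric subspace of $\mathcal K^{\otimes n}$ with the subspace $N\le n$ of Fock space, by omitting the occupation number of $\Psi$. Then $\Psi^{\otimes n}$ is the vacuum. If $X$ is Hermitian and $\langle\Psi|X|\Psi\rangle=0$, then on this subspace we have the Holstein--Primakoff formula
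\be\label{HP}
\Phi_n(X)=a^\dag(X\Psi)\sqrt{1-N/n}+\sqrt{1-N/n}\ a(X\Psi)+\frac1{\sqrt n}\sum_{\mu\nu}X_{\mu\nu}a_\mu^\dag a_\nu\ ,
\ee
where $\mu,\nu$ run over an orthonormal basis of $\fh$. We extend this operator by zero to $N>n$.

\section{Exchanging the fluctuations of two samples}\label{Sex}

Let $S$ be the $k$-partite system, and let $\tilde S$ be a copy of the whole of $S$ held by party $1$. We swap oscillator modes by three bilinear gates, as in atomic quantum memories \cite{HSP}. We then distribute these gates by the query-to-communication method of \cite{BCW}.

\begin{lemma}\label{Lex}
Fix a state $\rho$ of $S$ and $L,\epsilon>0$. For all sufficiently large $n$ there is a unitary $V_n$ on $S^n\tilde S^n$ with the following properties.
\begin{enumerate}
\item If $\rho'$ is unitarily equivalent to $\rho$ and $\|\rho'-\rho\|_1\le L/\sqrt n$, then
\be\label{exch}
\big\|V_n(\rho'^{\otimes n}\otimes\rho^{\otimes n})V_n^\dag-\rho^{\otimes n}\otimes\rho'^{\otimes n}\big\|_1\le\epsilon\ .
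\ee
\item Both $V_n$ and $V_n^\dag$ can be implemented, with error $\epsilon$ in diamond norm, by local operations and the exchange of $O(\sqrt n\log n)$ qubits between party $1$ and the others.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The modes.} Write $\rho=\sum_jp_j|j\rangle\langle j|$ in a full orthonormal basis, and let $\Psi=\sum_j\sqrt{p_j}|jj\rangle$ be a purification on $SR$. For each pair $\alpha=(j,l)$ with $p_j>p_l$, define
\be
Q_\alpha=\frac{|j\rangle\langle l|+|l\rangle\langle j|}{\sqrt{2(p_j-p_l)}}\ ,\qquad P_\alpha=\frac{-i|j\rangle\langle l|+i|l\rangle\langle j|}{\sqrt{2(p_j-p_l)}}\ .
\ee
These operators span a complement of the Hermitian operators that commute with $\rho$. By Eq.~(\ref{chart}) for the full unitary group, $\rho'=e^{-iX/\sqrt n}\rho\,e^{iX/\sqrt n}$, where $X$ lies in a fixed compact subset $\mathcal C$ of their real span. So $e^{-i\Phi_n(X)}\Psi^{\otimes n}$ purifies $\rho'^{\otimes n}$.

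Put $\mathsf q_\alpha=\Phi((Q_\alpha\otimes I)\Psi)$ and $\mathsf p_\alpha=\Phi((P_\alpha\otimes I)\Psi)$. Define $\mathsf q_\alpha^R$ and $\mathsf p_\alpha^R$ in the same way from $I\otimes Q_\alpha$ and $I\otimes P_\alpha$. Since $[\Phi(X\Psi),\Phi(Y\Psi)]=\langle\Psi|[X,Y]|\Psi\rangle$, the pairs $(\mathsf q_\alpha,\mathsf p_\alpha)$ and $(\mathsf q_\alpha^R,\mathsf p_\alpha^R)$ are canonical, and different pairs commute. In particular, the four vectors belonging to $\alpha$ are linearly independent over the reals. They lie in the complex span of $|jl\rangle$ and $|lj\rangle$, so they form a real basis of it. Hence the real span of all these vectors is the complex subspace $\fh_1=\mathrm{span}\{|jl\rangle:p_j\ne p_l\}$.

\emph{The limiting circuit.} On two copies of Fock space define
\be\label{shear}
V=\prod_\alpha e^{i\mathsf p_\alpha\otimes\mathsf q_\alpha}\ e^{-i\mathsf q_\alpha\otimes\mathsf p_\alpha}\ e^{i\mathsf p_\alpha\otimes\mathsf q_\alpha}\ ,
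\ee
and define $V^R$ in the same way from the reference modes. The three factors act on the two position coordinates as shears, whose product is
\be\nonumber
\begin{pmatrix}1&-1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1&1\end{pmatrix}\begin{pmatrix}1&-1\\0&1\end{pmatrix}=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\ee
The momenta undergo the same rotation. Therefore, for every $\xi\in\fh_1$, conjugation by $VV^R$ maps $\Phi(\xi)\otimes I$ to $I\otimes\Phi(\xi)$, and maps $I\otimes\Phi(\xi)$ to $-\Phi(\xi)\otimes I$. It fixes the fields with $\xi\perp\fh_1$. Since $\fh_1$ is a complex subspace, annihilation operators are mapped to annihilation operators. So the vacuum is preserved up to a phase $e^{i\varphi}$, and for $X\in\mathcal C$,
\be\label{limswap}
VV^R\ \big(e^{-i\Phi(X\Psi)}|0\rangle\otimes|0\rangle\big)=e^{i\varphi}\ |0\rangle\otimes e^{-i\Phi(X\Psi)}|0\rangle\ .
\ee

Let $f$ be the function that clips a real number to the interval $[-\Lambda,\Lambda]$. In each gate of $V$ and $V^R$, apply $f$ to the second tensor factor of the exponent. By the spectral theorem, the clipped gates converge strongly to the original ones as $\Lambda\to\infty$. Strong convergence of unitaries is uniform on compact sets of vectors. We can therefore fix $\Lambda$ such that the clipped circuit satisfies Eq.~(\ref{limswap}) to within $\epsilon/4$ for all $X\in\mathcal C$.

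\emph{Finite $n$.} Let $V_n$ be the clipped version of Eq.~(\ref{shear}), with $\Phi_n(Q_\alpha)$ and $\Phi_n(P_\alpha)$ in place of $\mathsf q_\alpha$ and $\mathsf p_\alpha$. It acts on $S^n\tilde S^n$. Let $V_n^R$ be the same circuit on $R^n\tilde R^n$. Both preserve the product of the two symmetric subspaces.

By Eq.~(\ref{HP}), if $X^{(n)}\to X$ are Hermitian with mean zero, then $\Phi_n(X^{(n)})\to\Phi(X\Psi)$ on finite-particle vectors. These vectors form a core for the field operators. Convergence on a core implies strong convergence of all bounded continuous functions of the operators (\cite{RS}, Theorems VIII.25 and VIII.20). This has two consequences. First, $e^{-i\Phi_n(X)}\Psi^{\otimes n}\to e^{-i\Phi(X\Psi)}|0\rangle$ uniformly on $\mathcal C$. Second,
\be\nonumber
\Phi_n(X)\otimes f(\Phi_n(Y))\ \to\ \Phi(X\Psi)\otimes f(\Phi(Y\Psi))
\ee
on the span of product vectors whose first factor has finitely many particles. These are analytic vectors for the limit, so they form a core (\cite{RS}, Theorem X.39). Hence every gate converges strongly to its clipped limit. For large $n$, the finite-$n$ version of Eq.~(\ref{limswap}) thus holds to within $\epsilon/2$, uniformly on $\mathcal C$. Tracing out $R^n\tilde R^n$ removes $V_n^R$ and gives Eq.~(\ref{exch}).

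\emph{Communication.} We use the following result \cite{LC}. Suppose a unitary $U$ on a system and an ancilla has a Hermitian block $\langle0|U|0\rangle=H$. Then $e^{itH}$ can be implemented with error $\epsilon$ by $O(|t|+\log(1/\epsilon))$ controlled uses of $U$ and $U^\dag$, together with gates that act only on ancillas.

The unitary $V_n$ is a product of a fixed number of gates $e^{i\Phi_n(X)\otimes O}$, where $O$ acts on $\tilde S^n$ and $\|O\|\le\Lambda$. Such a gate is $e^{itH}$ with $t=\sqrt n\,\Lambda\|X\|$ and $H=\overline X\otimes O/(\Lambda\|X\|)$. Let $M$ be a unitary on $S\tilde S^n$ and a qubit, with $\langle0|M|0\rangle=X\otimes O/(\Lambda\|X\|)$. Let $M_i$ be $M$ acting on copy $i$ of $S$. Then $\sum_i|i\rangle\langle i|\otimes M_i$ has block $H$ with respect to the uniform superposition of indices.

Party $1$ holds all ancillas. To apply this unitary, she sends the index register to each party in turn. Controlled on $i$, that party swaps its share of copy $i$ with a blank register, and returns both registers. She applies $M$, or its controlled version, locally, and the swaps are then undone in the same way. Each use costs $O(\log n)$ qubits, and $O(\sqrt n)$ uses suffice. The same applies to $V_n^\dag$.
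\end{proof}

\section{Conversion of distillable states (Proof of Theorem \ref{Tmin} and Corollary \ref{Ccost})}\label{Smin}

\subsection{Proof of Theorem \ref{Tmin}}
The upper bound holds because $\cO_G$ is contained in both $\cO$ and $\Cov$. For the lower bound, fix a finite $r>0$ strictly below the minimum. Then $\Sym(\rho)\subseteq\Sym(\sigma)$. We verify the hypothesis of Lemma \ref{Lloc}.

Put $m=\lceil rn\rceil$, $n_0=\lceil n^{3/4}\rceil$ and $n_1=n-n_0$. Since $m/n_1\to r$, there are channels $\mathcal A_n\in\cO$ and $\mathcal B_n\in\Cov$ that map $\rho^{\otimes n_1}$ to $\sigma^{\otimes m}$ with vanishing error. By covariance, $\mathcal B_n$ maps $\rho_h^{\otimes n_1}$ to $\sigma_h^{\otimes m}$ with the same error for every $h$.

Let $\|\rho_h-\rho\|_1\le L/\sqrt n$. All estimates below are uniform in such $h$. By Eq.~(\ref{chart}) we may take $h=\exp a$ with $|a|=O(n^{-1/2})$. Then $\|\sigma_h-\sigma\|_1\le L'/\sqrt m$ for a constant $L'$. Also, Eq.~(\ref{lip}) applied to purifications gives
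\be
\|\rho_h^{\otimes n_0}-\rho^{\otimes n_0}\|_1=O(\sqrt{n_0/n})\to0\ .
\ee
The parties proceed as follows.
\begin{enumerate}
\item They divide $n_0$ copies into $k-1$ groups and run the distillation protocols designed for $\rho$. With vanishing error, party $1$ now shares at least $cn^{3/4}$ ebits with each other party, for some $c>0$.
\item Party $1$ prepares $\rho^{\otimes n_1}$ locally. They apply Lemma \ref{Lex} for $\rho$, sending qubits by teleportation. The state is now close to $\rho^{\otimes n_1}\otimes\rho_h^{\otimes n_1}$, with the second factor held by party $1$.
\item They apply $\mathcal A_n$ to the first factor, and party $1$ applies $\mathcal B_n$ to the second. The state is now close to $\sigma^{\otimes m}\otimes\sigma_h^{\otimes m}$.
\item They apply the inverse of the unitary of Lemma \ref{Lex} for $\sigma$, $m$ and $L'$, again by teleportation. The state is now close to $\sigma_h^{\otimes m}\otimes\sigma^{\otimes m}$, and party $1$ discards the second factor.
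\end{enumerate}
Steps 2 and 4 consume $O(\sqrt n\log n)$ ebits, which step 1 supplies when $n$ is large. Every step is in $\cO$. By the triangle inequality and contractivity of the trace norm, the total error is at most $4\epsilon+o(1)$, where $\epsilon$ is the parameter of Lemma \ref{Lex}. Lemma \ref{Lloc} now gives $R_{\cO_G}(\rho\to\sigma)\ge r$. \qed

\subsection{Proof of Corollary \ref{Ccost}}
In the state $\psi$, the number $N_A$ fluctuates while $N_A+N_B$ does not. So $\psi$ is entangled, and it is asymptotically equivalent under LOCC to $E(\psi)>0$ ebits \cite{BBPS}. Hence $R_\LOCC(\psi\to\sigma)=E(\psi)/E_C(\sigma)$ and $R_\LOCC(\sigma\to\psi)=E_D(\sigma)/E(\psi)$.

The group $\Sym(\psi)$ is the diagonal $U(1)$. It is contained in $\Sym(\sigma)$, with equality if $\sigma$ has period $2\pi$. Both states commute with $N_A+N_B$, so the matrices in Eq.~(\ref{YT}) reduce to the scalars $\mathcal Q^q$ for the generator $N_A$. These satisfy \cite{YT}
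\be\nonumber
\mathcal Q^q_\psi=F(\psi)/4\ ,\qquad\sup_q\mathcal Q^q_\sigma=\mathcal Q^{1/2}_\sigma=F(\sigma)/4\ ,\qquad\inf_q\mathcal Q^q_\sigma=\Tr(\sigma N_A\Pi_0N_A)\ .
\ee
Theorem \ref{Tmin} gives the first formula, and it gives the second when $\sigma$ is distillable. If $\sigma$ is not distillable, both sides of the second formula vanish. \qed

\section{Sending c-bits requires distillability (Proof of Theorem \ref{Tsharp})}\label{Ssharp}

Suppose a rate $r>0$ is achievable, and put $m=\lceil rn\rceil$. Inserting $\omega^{\otimes n}$ into the protocol gives a covariant channel from $n$ qubits of party $1$ to $m$ qubits of party $j$. This channel is implemented by LOCC on $\omega^{\otimes n}$.

For $x=0,1$, let $|\theta_x\rangle=(e^{ix/(2\sqrt n)}|0\rangle+e^{-ix/(2\sqrt n)}|1\rangle)/\sqrt2$, and put $|a_x\rangle=|\theta_x\rangle^{\otimes n}$ and $|b_x\rangle=|\theta_x\rangle^{\otimes m}$. Then $\langle a_0|a_1\rangle\to e^{-1/8}$ and $\langle b_0|b_1\rangle\to e^{-r/8}<1$. By covariance, the channel maps $a_x$ to the pure state $b_x$ with vanishing error. Its Stinespring isometry therefore maps $|a_x\rangle$ to $|b_x\rangle|e_x\rangle+o(1)$ for some unit vectors $|e_x\rangle$. Comparing inner products gives $\langle e_0|e_1\rangle\to c=e^{-(1-r)/8}\neq0$.

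Now party $1$ prepares $(|0\rangle|a_0\rangle+|1\rangle|a_1\rangle)/\sqrt2$ and sends the second register through the channel. Party $j$ applies a channel that maps the span of $b_0$ and $b_1$ isometrically onto a qubit, using the Gram--Schmidt basis. The resulting two-qubit states converge to
\be
\tfrac12\Big(|0,\beta_0\rangle\langle0,\beta_0|+|1,\beta_1\rangle\langle1,\beta_1|+c\,|0,\beta_0\rangle\langle1,\beta_1|+c\,|1,\beta_1\rangle\langle0,\beta_0|\Big)\ ,
\ee
where $\beta_0$ and $\beta_1$ are linearly independent. After the invertible local filter $|\beta_x\rangle\mapsto|x\rangle$, the partial transpose has the eigenvalue $-c/2$. So the limit is entangled, and hence so is the state obtained for some finite $n$. Every entangled two-qubit state yields ebits at a positive rate \cite{HHH}. This contradicts the assumption on $\omega$. \qed

\section{Upper bound for PPT operations (Proof of the first part of Theorem \ref{Tppt})}\label{Sup}

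\subsection{Proof of Eq.~(\ref{ppt})}
As emphasized in \cite{Marvian}, a vanishing error in trace distance does not control variances. Here there is a second difficulty, since it does not control the distance between partial transposes either. We therefore use test operators whose partial transposes all stay bounded.

Let $\cE_n\in\PPT_G$ achieve a rate $r>0$, and put $m=\lceil rn\rceil$. We show that Eqs.~(\ref{sdp1}) and (\ref{sdp2}) have a solution with $s=\sqrt r$. Fix $t>0$ and define the Hermitian operators
\be
\hat Y_\mu=\frac{w_m(tY_\mu)-w_m(-tY_\mu)}{2it}\ ,\qquad Z_\mu=\cE_n^\dag(\hat Y_\mu)\ .
\ee
Their norms are bounded uniformly in $n$. Let $X_\mu\in\fX_\rho$ be the one-body (Hoeffding) part of $Z_\mu$,
\be\label{onebody}
X_\mu=\frac1{\sqrt n}\sum_{i=1}^n\Big(\Tr_{\neq i}\big[(I_i\otimes\rho^{\otimes(n-1)})Z_\mu\big]-\Tr(\rho^{\otimes n}Z_\mu)\,I\Big)\ ,
\ee
where each summand is regarded as an operator on one copy.

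\emph{Second moments.} Let $\rho^J\ge0$. Replacing $(\rho,Z_\mu)$ by $(\rho^J,Z_\mu^J)$ in Eq.~(\ref{onebody}) gives $X_\mu^J$. Hence, for every operator $X$ with $\Tr(\rho^JX)=0$,
\be\nonumber
\Tr\big[(\rho^J)^{\otimes n}\Phi_n(X)^\dag Z_\mu^J\big]=\Tr(\rho^JX^\dag X_\mu^J)\ ,\qquad\Tr\big[(\rho^J)^{\otimes n}\Phi_n(X)^\dag\Phi_n(X)\big]=\Tr(\rho^JX^\dag X)\ .
\ee
Taking $X$ to be a complex combination of the $X_\mu^J$, the Cauchy--Schwarz inequality gives the first of the matrix inequalities
\be\label{KS}
\big[\Tr(\rho^JX_\mu^JX_\nu^J)\big]\ \le\ \big[\Tr\big((\rho^J)^{\otimes n}Z_\mu^JZ_\nu^J\big)\big]\ \le\ \big[\Tr\big(\cE_n(\rho^{\otimes n})\,(\hat Y_\mu^J\hat Y_\nu^J)^J\big)\big]\ .
\ee
The second is the Kadison--Schwarz inequality for the unital completely positive map $(\cE_n^J)^\dag$, which sends $\hat Y_\mu^J$ to $Z_\mu^J$.

The operator $(\hat Y_\mu^J\hat Y_\nu^J)^J$ is a linear combination of four operators $(I+iY/\sqrt m+M/m)^{\otimes m}$, with $M$ fixed and $Y$ fixed and Hermitian. These are bounded uniformly in $m$. So we can replace $\cE_n(\rho^{\otimes n})$ by $\sigma^{\otimes m}$ at a cost $o(1)$. Put $c_{\mu\nu}=\Tr(\sigma^JY_\mu^JY_\nu^J)$. The four expectations are $(1\pm t^2c_{\mu\nu}/m)^m$, and the right-hand side of Eq.~(\ref{KS}) converges to the matrix with entries
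\be\label{sinh}
\sinh(t^2c_{\mu\nu})/t^2\ .
\ee

\emph{First moments.} Fix $a$ in the Lie algebra, and let $f_n(\theta)=\Tr(\rho_{\exp(\theta a/\sqrt n)}^{\otimes n}Z_\mu)$. Then $f_n'(0)=\Tr(X_\mu\partial_a\rho)$. By covariance,
\be\nonumber
f_n(\theta)=\Tr\big(\sigma_{\exp(\theta a/\sqrt n)}^{\otimes m}\hat Y_\mu\big)+o(1)\ \to\ \frac1t\sin\big(t\theta\sqrt r\,\Tr(Y_\mu\partial_a\sigma)\big)\ .
\ee
Let $H$ be the generator of $a$, shifted to have mean zero in $\rho$. Then $-f_n''(\theta)$ is the expectation of $[\Phi_n(H),[\Phi_n(H),Z_\mu]]$. This is bounded uniformly in $n$ and $\theta$, because $\|Z_\mu\|$ and the fourth moment of $\Phi_n(H)$ are bounded. Pointwise convergence with bounded second derivatives implies convergence of first derivatives. Thus
\be\label{first}
\Tr(X_\mu\partial_a\rho)\to\sqrt r\,\Tr(Y_\mu\partial_a\sigma)\ .
\ee

\emph{Limits.} By Eqs.~(\ref{KS}) and (\ref{sinh}), the $X_\mu$ are bounded in the seminorm whose square is $\sum_{J:\rho^J\ge0}\Tr[\rho^J(X^J)^2]$. A null vector of this seminorm satisfies $X^J\rho^J=0$ for all these $J$, including $J=\emptyset$. It therefore contributes to neither Eq.~(\ref{sdp1}) nor Eq.~(\ref{sdp2}). So we may project the $X_\mu$ onto a complement of the null space and pass to a convergent subsequence, first as $n\to\infty$ and then as $t\to0$. The limit solves Eqs.~(\ref{sdp1}) and (\ref{sdp2}) with $s=\sqrt r$. \qed

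\subsection{The example in Eq.~(\ref{gap})}
For $a+b=1/2$, let $\chi(a,b,c)$ be the two-qubit state with diagonal $(a,b,b,a)$ in the basis $00,01,10,11$, whose only off-diagonal entries are $\langle01|\chi|10\rangle=\langle10|\chi|01\rangle=c$. Partial transposition on $B$, followed by a flip of qubit $B$, exchanges $a$ and $b$. Let $G=U(1)$ be generated by $N_A$, and take
\be\nonumber
\rho=\chi(\tfrac12-\epsilon,\epsilon,\epsilon)\otimes\chi(\epsilon,\tfrac12-\epsilon,\epsilon)\ ,\qquad\sigma=\chi(\tfrac14,\tfrac14,\tfrac18)\ .
\ee
All three factors are PPT two-qubit states, and hence separable. Measuring the parity of the first factor of $\rho$, or of the second factor of $\rho^B$, is covariant and yields a c-bit with probability $2\epsilon$. Both $\sigma$ and $\sigma^B$ have QFI $1/8$, so each costs $1/8$ c-bits per copy by Theorem 2 of \cite{Marvian}. This gives the two lower bounds.

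Let $Y=i|01\rangle\langle10|-i|10\rangle\langle01|$. Then $\partial\chi=cY$, $\{\chi,Y\}=2bY$ and $\{\chi^B,Y^B\}^B=2aY$. Define $(X,X')=\re\Tr(\rho XX')+\re\Tr(\rho^BX^BX'^B)$ and $M=Y\otimes I+I\otimes Y$. It follows that $\Tr(X\partial\rho)=2\epsilon\,(M,X)$ and $(M,M)=2$. Choose $Y_1=Y$. Then Eq.~(\ref{sdp2}) gives $(X_1,X_1)\le1$, and Eq.~(\ref{sdp1}) gives $s/4=2\epsilon\,(M,X_1)\le2\sqrt2\,\epsilon$. Hence $s^2\le128\epsilon^2$.

\section{Construction of PPT channels (Proof of the second part of Theorem \ref{Tppt})}\label{Slow}

A PPT channel must be exactly completely positive after each partial transposition, on all inputs. Convergence on typical states is therefore not enough. We first prove two operator-norm statements, one for the input and one for the output.

\subsection{Weyl relations in operator norm}
Let $\eta$ be Hermitian with unit trace. Let $B$ and $B'$ be norm-integrable functions from $\fX_\eta$ to the bounded operators on a fixed Hilbert space. Define $B^*(X)=B(-X)^\dag$ and
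\be
\pi_n(B)=\int dX\ e^{i\Phi_n(X)}\otimes B(X)\ ,\qquad(B\star B')(X)=\int dX'\ e^{-i\im\Tr(\eta X'X)}B(X')B'(X-X')\ .
\ee
Clearly $\|\pi_n(B)\|\le\|B\|_{L^1}$ and $\pi_n(B)^\dag=\pi_n(B^*)$.
\begin{lemma}\label{Lin}
As $n\to\infty$, the following hold in operator norm.
\begin{enumerate}
\item[(a)] $\pi_n(B)\pi_n(B')-\pi_n(B\star B')\to0$. In particular, $\pi_n(B^*\star B)\ge-o(1)$.
\item[(b)] If $B$ has compact support, then $\int dX\,w_n(X)\otimes B(X)-\pi_n(e^{\Tr(\eta X^2)/2}B)\to0$.
\item[(c)] If $\eta$ is not positive semidefinite, then $\pi_n(B)\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Expand on one copy, with remainder $O(n^{-3/2})$, and take the tensor power. Uniformly for Hermitian $X,X',Z$ in bounded sets, and up to errors $O(n^{-1/2})$ in norm, this gives
\be\label{bch}
e^{i\Phi_n(X+Z/\sqrt n)}\approx e^{i\Phi_n(X)}e^{i\overline Z}\ ,\quad\ e^{i\Phi_n(X')}e^{i\Phi_n(X-X')}\approx e^{i\Phi_n(X)}e^{-\overline{[X',X]}/2}\ ,\quad\ w_n(X)\approx e^{i\Phi_n(X)}e^{\overline{X^2}/2}\ .
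\ee
Let $Z\in\fX_\eta$ with $\|Z\|\le1$. The first relation and the continuity of translations in $L^1$ give $\pi_n(B)(e^{i\overline Z}-I)\to0$. The function $x/(e^{ix}-1)$ is bounded on $[-1,1]$, so
\be\label{kill}
\pi_n(B)\,\overline Z\to0\ .
\ee
By linearity, $\pi_n(B)(\overline M-\Tr(\eta M))\to0$ for every operator $M$ on one copy. Hence also $\pi_n(B)(e^{\overline M}-e^{\Tr(\eta M)})\to0$.

The map $M\mapsto e^{\overline M}$ is Lipschitz on bounded sets, uniformly in $n$. Approximating a continuous function $M(X)$ by step functions, we conclude that for compactly supported $B$,
\be\label{replace}
\int dX\ e^{i\Phi_n(X)}\big(e^{\overline{M(X)}}-e^{\Tr(\eta M(X))}\big)\otimes B(X)\to0\ .
\ee
Together with the third relation in Eq.~(\ref{bch}), this proves (b). For (a), we may assume by density that $B$ and $B'$ are continuous with compact support. Use the second relation, apply Eq.~(\ref{replace}) for each fixed $X'$, and integrate over $X'$ by dominated convergence.

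For (c), take a unit vector $v$ with $\langle v|\eta|v\rangle=-c<0$. Then $Z=|v\rangle\langle v|+cI$ is in $\fX_\eta$, and $\overline Z\ge cI$. So (c) follows from Eq.~(\ref{kill}).
\end{proof}

\subsection{A local de Finetti bound}
Let $\Psi$ and $\fh$ be as in Section \ref{Spre}, with $d=\dim\fh\ge1$. Put $\ell=d+2$ and fix $0<u\le1/2$. Define the weight $\Delta_m=(N+1)^\ell$ on $N\le um$, and $\Delta_m=u^{-m/2}(N+1)^\ell$ on $N>um$. The next lemma is a variant of the bound in \cite{CKR}, with a constant that does not grow with $m$.
\begin{lemma}\label{Lout}
(a) There is a probability measure $\mu_m$ on unit vectors $\psi$ with $|\langle\Psi|\psi\rangle|^2\ge1-u$ such that, on the symmetric subspace of $\mathcal K^{\otimes m}$,
\be\nonumber
\Delta_m^{-2}\le8\int d\mu_m(\psi)\ |\psi\rangle\langle\psi|^{\otimes m}\ .
\ee
(b) If $\psi_m=\Psi+z/\sqrt m+O(1/m)$ are unit vectors with $z\in\fh$, then in operator norm
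\be\nonumber
\Delta_m|\psi_m\rangle\langle\psi_m|^{\otimes m}\Delta_m\to(N+1)^\ell|z\rangle\langle z|(N+1)^\ell\ .
\ee
The convergence is uniform if $z$ and the constant in $O(1/m)$ are bounded.
\end{lemma}
\begin{proof}
(a) Let $\psi=\sqrt{1-x}\,\Psi+\sqrt x\,v$, with $v$ a Haar-random unit vector in $\fh$. The average of $|\psi\rangle\langle\psi|^{\otimes m}$ commutes with $N$. On $N=j$ it equals the binomial probability $\binom mjx^j(1-x)^{m-j}$ divided by the dimension of that subspace, which is at most $(j+1)^d$.

For $j\le um$ take $x=j/m$. Then $j$ is both the mean and the mode of the binomial distribution. By Markov's inequality, the values $0,\dots,2j$ carry at least half of the probability, so $j$ has probability at least $1/(4(j+1))$. For $j>um$ take $x=u$, for which $j$ has probability at least $u^m$. Mix these choices for $j=0,\dots,m$ with weights proportional to $(j+1)^{-2}$. The normalized weights are at least $(j+1)^{-2}/2$, and $2\ell\ge d+3$. This proves (a).

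(b) Up to a phase, $\psi_m=\sqrt{1-\|z_m\|^2/m}\,\Psi+z_m/\sqrt m$, with $z_m\in\fh$ and $z_m\to z$. The $j$-particle component of $\psi_m^{\otimes m}$ is
\be\nonumber
\binom mj^{1/2}m^{-j/2}\,(1-\|z_m\|^2/m)^{(m-j)/2}\,z_m^{\otimes j}\ .
\ee
It converges to the $j$-particle component of $|z\rangle$, and its norm is at most $c^j/\sqrt{j!}$ for a constant $c$. On $N=j$ we have $\Delta_m\le(j+1)^\ell u^{-j/(2u)}$, and $\Delta_m=(j+1)^\ell$ for large $m$. The claim follows by dominated convergence.
\end{proof}

\subsection{The approximate channel}
Assume that $\Sym(\rho)\subseteq\Sym(\sigma)$ and that $\sigma^J>0$ for all $J$. We may assume that the output has dimension at least two. Let $0<r<s(\rho\to\sigma)^2$ and $m=\lceil rn\rceil$. We verify the hypothesis of Lemma \ref{Lloc}.

Take a solution of Eqs.~(\ref{sdp1}) and (\ref{sdp2}) with $s>\sqrt r$. Define the linear map $\cT:\fX_\sigma\to\fX_\rho$ by $\cT Y_\mu=(\sqrt r/s)X_\mu$. The right-hand side of Eq.~(\ref{sdp2}) is positive definite. Hence, whenever $\rho^J\ge0$, the form
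\be\label{strict}
(Y',Y)\mapsto\Tr(\sigma^JY'^JY^J)-\Tr\big(\rho^J(\cT Y')^J(\cT Y)^J\big)
\ee
extends to a positive definite Hermitian form on the complexification of $\fX_\sigma$.

Identify the duals of $\fX_\rho$ and $\fX_\sigma$ with the traceless Hermitian operators, through the trace pairing. Then Eq.~(\ref{sdp1}) says that $\cT^*\partial_a\rho=\sqrt r\,\partial_a\sigma$. Fix Euclidean norms $|\cdot|$ on $\fX_\rho$ and $\fX_\sigma$, and use the dual norms on their duals. On any of these spaces, let $\phi_\kappa$ be the centered Gaussian density with covariance $\kappa I$. For $X\in\fX_\rho$ and traceless Hermitian $D$ on the output, define the Schwartz function $K_0(X,D)$ by
\be\label{K0}
\hat K_0(X,Y):=\int dD\ K_0(X,D)\,e^{i\Tr(DY)}=\phi_\kappa(X-\cT Y)\ e^{-\kappa|Y|^2/2}\ .
\ee
Let $\vartheta$ be a smooth, even, compactly supported cutoff with values in $[0,1]$, equal to one near the origin. Put $K(X,D)=\vartheta(X/L_1)\vartheta(D/L_2)K_0(X,D)$, define $\hat K$ from $K$ as in Eq.~(\ref{K0}), and let
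\be\label{E0}
\cE_0(\omega)=\int dX\,dD\ K(X,D)\ \Tr[\omega\,w_n(X)]\ \Big(\sigma+\frac D{\sqrt m}\Big)^{\otimes m}.
\ee
This map preserves Hermiticity, because $K(-X,D)$ is the complex conjugate of $K(X,D)$. Its partial transpose $\cE_0^J$ is given by the same formula, with $w_n(X^J)$ and $(\sigma^J+D^J/\sqrt m)^{\otimes m}$. We call a state \emph{fully PPT} if all its partial transposes are positive semidefinite. For large $m$, the operators $\sigma+D/\sqrt m$ that occur in Eq.~(\ref{E0}) are fully PPT states.

\begin{lemma}\label{Lapprox}
Given $L,\epsilon>0$, one can choose $\kappa,L_1,L_2$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(i)] $\|\cE_0(\rho_h^{\otimes n})-\sigma_h^{\otimes m}\|_1\le\epsilon$ whenever $\|\rho_h-\rho\|_1\le L/\sqrt n$.
\item[(ii)] $\|\cE_0^\dag(I)^J\|\le1+\epsilon$ for every $J$.
\item[(iii)] For every $J$ there is a fully PPT state $\tau_J$ such that $\cE_0^J+\epsilon\,\tau_J^J\Tr(\cdot)$ is completely positive.
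\end{enumerate}
\end{lemma}
We first take $\kappa$ small, then $L_1$ large, then $L_2$ large, and finally $n$ large. There are finitely many $J$, so it suffices to meet each requirement separately in this order.

\begin{proof}[Proof of (i) and (ii)]
Put $\delta=\sqrt n(\rho_h-\rho)$. By Eq.~(\ref{chart}) we may take $h=\exp(a/\sqrt n)$ with $a$ bounded. Then $\delta=\partial_a\rho+o(1)$, and so $\sqrt m(\sigma_h-\sigma)=\cT^*\delta+o(1)$. Moreover,
\be\nonumber
\Tr[\rho_h^{\otimes n}w_n(X)]=\big(1+i\Tr(\delta X)/n\big)^n=e^{i\Tr(\delta X)}+o(1)
\ee
uniformly on the support of $K$. Therefore
\be\nonumber
\cE_0(\rho_h^{\otimes n})=\int dD\ p(D)\,(\sigma+D/\sqrt m)^{\otimes m}+o(1)\ ,\qquad p(D)=\int dX\ K(X,D)\,e^{i\Tr(\delta X)}\ .
\ee
By Eq.~(\ref{K0}), replacing $K$ by $K_0$ turns $p$ into $e^{-\kappa|\delta|^2/2}\phi_\kappa(D-\cT^*\delta)$. This changes $p$ by at most $\|K-K_0\|_{L^1}$ in $L^1$. The square root is smooth near $\sigma>0$, so Eq.~(\ref{lip}) gives, on the support of $K$,
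\be\nonumber
\|(\sigma+D/\sqrt m)^{\otimes m}-\sigma_h^{\otimes m}\|_1\le\min\{2,\,c|D-\cT^*\delta|\}+o(1)\ ,
\ee
with $c$ independent of $\kappa,L_1,L_2$. The error in (i) is thus at most $3\|K-K_0\|_{L^1}+O(\sqrt\kappa)+o(1)$, uniformly in $h$. This proves (i).

Next, $\cE_0^\dag(I)^J=\int dX\,\hat K(X,0)\,w_n(X^J)$ has norm at most $\int dX\,|\hat K(X,0)|\,e^{\|X^J\|^2/2}$. As $L_2\to\infty$, this bound tends to a limit no larger than $\int dX\,\phi_\kappa(X)e^{\|X^J\|^2/2}$. The last integral tends to one as $\kappa\to0$. This proves (ii).
\end{proof}

\begin{proof}[Proof of (iii)]
The Choi operator of $\cE_0^J$ is
\be\label{choi}
C_n=\int dX\,dD\ K(X,D)\ w_n\big((X^J)^\top\big)\otimes\big(\sigma^J+D^J/\sqrt m\big)^{\otimes m}\ .
\ee
We must show that $C_n\ge-\epsilon\,I\otimes\tau$ for some fully PPT state $\tau$; then $\tau_J=\tau^J$ has the required property. We use Lemma \ref{Lin} with $\eta=(\rho^J)^\top$, identifying $\fX_\rho$ with $\fX_\eta$ through $X\mapsto(X^J)^\top$.

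Suppose first that $\rho^J$ is not positive semidefinite. By Lemma \ref{Lin}(b,c), the Hermitian operators $M_n(D)=\int dX\,K(X,D)\,w_n((X^J)^\top)$ tend to zero for each $D$. They are uniformly bounded and vanish outside a compact set. We have
\be\nonumber
C_n\ge-I\otimes\int dD\ \|M_n(D)\|\ (\sigma^J+D^J/\sqrt m)^{\otimes m}\ .
\ee
The integral is a multiple of a fully PPT state, and its trace tends to zero. This settles the first case.

From now on let $\rho^J\ge0$. To lighten the notation, we write $\rho,\sigma,X,Y,D$ for their partial transposes on $J$. We carry $\cT$ and the Euclidean norms along with this identification, which preserves the trace pairings.

\emph{Step 1: Purifying the output.} Let $\Psi$ purify $\sigma>0$, with a reference of the same dimension, and let $\fh=\Psi^\perp$. Choose $u$ so small that every unit vector with $|\langle\Psi|\psi\rangle|^2\ge1-u$ has a fully PPT marginal.

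Let $\mathfrak v$ be the real space of vectors $\gamma=i(I\otimes O)\Psi$, where $O$ is Hermitian with mean zero. The spaces $\fX_\sigma\Psi$ and $\mathfrak v$ are orthogonal for $\re\langle\cdot,\cdot\rangle$, and each has real dimension $d=\dim\fh$. Hence $\fh=\fX_\sigma\Psi\oplus\mathfrak v$.

Let $P_D$ be the positive solution of $P_D\,\sigma P_D=\sigma+D/\sqrt m$. It satisfies $P_D=I+Y_D/\sqrt m+O(1/m)$, where $Y_D\in\fX_\sigma$ solves $Y_D\sigma+\sigma Y_D=D$. The unit vector
\be\nonumber
\psi_{D,\gamma}=(P_D\otimes e^{iO/\sqrt m})\Psi=\Psi+\frac{z}{\sqrt m}+O(1/m)\ ,\qquad z=Y_D\Psi+\gamma\ ,
\ee
has marginal exactly $\sigma+D/\sqrt m$. So, for any compactly supported probability density $\nu$ on $\mathfrak v$, the operator $C_n$ is the partial trace of
\be\nonumber
\tilde C_n=\int dX\,dD\,d\gamma\ K(X,D)\,\nu(\gamma)\ w_n(X^\top)\otimes|\psi_{D,\gamma}\rangle\langle\psi_{D,\gamma}|^{\otimes m}\ .
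\ee
By Lemma \ref{Lout}(b) and Lemma \ref{Lin}(b), in operator norm,
\be\label{weighted}
\Delta_m\tilde C_n\Delta_m=\pi_n\big((N+1)^\ell B\,(N+1)^\ell\big)+o(1)\ ,\qquad B(X)=e^{\Tr(\rho X^2)/2}\int dD\,d\gamma\ K(X,D)\,\nu(\gamma)\,|z\rangle\langle z|\ .
\ee

\emph{Step 2: The symbol.} For a Schwartz function $f$ on $\fX_\rho\oplus\fh$, put $(\Op f)(X)=\pi^{-d}\int d\xi\,f(X,\xi)W(-\xi)$. Then $\|\Op f\|_{L^1}\le\pi^{-d}\|f\|_{L^1}$. Multiplying $\Op f$ on either side by a field operator amounts to applying to $f$ a first-order differential operator with polynomial coefficients. Hence $\Op f$, multiplied on one or both sides by $(N+1)^\ell$, is an $L^1$ function that depends continuously on $f$ in the Schwartz topology.

Write $\xi=Y\Psi+\zeta$, with $Y\in\fX_\sigma$ and $\zeta\in\mathfrak v$. Then $2\re\langle z,\xi\rangle=\Tr(DY)+2\re\langle\gamma,\zeta\rangle$. By Eq.~(\ref{weyl}) and the inversion formula for characteristic functions, $B=\Op f$ with
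\be\nonumber
f(X,\xi)=e^{\Tr(\rho X^2)/2}\ \hat K(X,Y)\ \hat\nu(\zeta)\ e^{-\|\xi\|^2/2}\ ,\qquad\hat\nu(\zeta)=\int d\gamma\ \nu(\gamma)\,e^{2i\re\langle\gamma,\zeta\rangle}\ .
\ee
Let $\nu_0$ be the Gaussian density with $\hat\nu_0(\zeta)=e^{-\|\zeta\|^2/(2\kappa)}$. Replacing $(K,\nu)$ by $(K_0,\nu_0)$ turns $f$ into a positive multiple $f_0$ of $e^{-\mathsf Q/2}$, where
\be\label{Q}
\mathsf Q(X,\xi)=\frac{|X-\cT Y|^2+\|\zeta\|^2}\kappa+\kappa|Y|^2+\|\xi\|^2-\Tr(\rho X^2)\ .
\ee

\emph{Step 3: The Gaussian symbol is a square.} Write $x=(X,\xi)$. Since $\Tr(\rho^\top X'^\top X^\top)$ is the complex conjugate of $\Tr(\rho X'X)$, Eq.~(\ref{weyl}) gives $\Op b\star\Op b'=\pi^{-d}\Op(b\times b')$, where
\be\nonumber
(b\times b')(x)=\int dx'\ e^{-i\Omega(x',x)}\,b(x')\,b'(x-x')\ ,\qquad\Omega(x',x)=\im\langle\xi',\xi\rangle-\im\Tr(\rho X'X)\ .
\ee
Regard $\mathsf Q$ as a symmetric bilinear form, and $\mathsf Q+i\Omega$ as a Hermitian form on the complexification of the real space $\fX_\rho\oplus\fh$. It is the sum of the first two terms of Eq.~(\ref{Q}), which are positive semidefinite, and the form
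\be\label{rest}
\langle\xi',\xi\rangle-\Tr(\rho X'X)\ ,
\ee
which does not depend on $\kappa$. The kernel of the first term is given by $X=\cT Y$ and $\zeta=0$. On this kernel, Eq.~(\ref{rest}) is the positive definite form in Eq.~(\ref{strict}). By compactness of the unit sphere, $\mathsf Q+i\Omega>0$ for all sufficiently small $\kappa$. In particular $\mathsf Q>0$, so $f_0$ is a Schwartz function.

Choose $\mathsf Q$-orthonormal coordinates in which $\Omega$ is a direct sum of zero blocks and two-dimensional blocks $\lambda(x_1'x_2-x_2'x_1)$. Positivity of $\mathsf Q+i\Omega$ means that $|\lambda|<1$ in each block. In one block, a Gaussian integration gives
\be\nonumber
e^{-v|x|^2/2}\times e^{-v|x|^2/2}=\text{const}\cdot e^{-(v+\lambda^2/v)|x|^2/4}\ ,
\ee
with a positive constant; zero blocks are the case $\lambda=0$. For $v=1+\sqrt{1-\lambda^2}$ the exponent is $-|x|^2/2$. Thus $\Op f_0=\Op b\star\Op b$ for a real, even Gaussian $b$, and $(\Op b)^*=\Op b$. With $A=(\Op b)(N+1)^\ell$ we obtain
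\be\label{square}
(N+1)^\ell(\Op f_0)(N+1)^\ell=A^*\star A\ .
\ee

\emph{Step 4: Removing the cutoffs.} For fixed $L_1$ and $L_2\to\infty$, we have $\hat K\to\vartheta(X/L_1)\hat K_0$ in the Schwartz topology. All these functions vanish for $X$ outside a fixed compact set, so multiplication by $e^{\Tr(\rho X^2)/2}$ preserves the convergence. Take $\nu$ to be a normalized smooth cutoff of $\nu_0$ at radius $L_2$. Then $f\to\vartheta(X/L_1)f_0$ as $L_2\to\infty$, and $\vartheta(X/L_1)f_0\to f_0$ as $L_1\to\infty$, both in the Schwartz topology. By Step 2 and Eq.~(\ref{square}), we can therefore arrange that
\be\nonumber
\big\|(N+1)^\ell B\,(N+1)^\ell-A^*\star A\big\|_{L^1}\le\epsilon/16\ .
\ee
Eq.~(\ref{weighted}) and Lemma \ref{Lin}(a) now give $\Delta_m\tilde C_n\Delta_m\ge-\epsilon/8$ for large $n$. The output part of $\tilde C_n$ is supported on the symmetric subspace. There, by Lemma \ref{Lout}(a),
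\be\nonumber
\tilde C_n\ \ge\ -\frac\epsilon8\,I\otimes\Delta_m^{-2}\ \ge\ -\epsilon\,I\otimes\int d\mu_m(\psi)\,|\psi\rangle\langle\psi|^{\otimes m}\ .
\ee
Tracing out the reference gives $C_n\ge-\epsilon\,I\otimes\tau$, and $\tau$ is fully PPT by the choice of $u$.
\end{proof}

\subsection{The exact channel}
Let $\cE_1=\cE_0+\epsilon\sum_J\tau_J\Tr(\cdot)$, where the sum runs over all $2^k$ sets of parties. By Lemma \ref{Lapprox}(iii), and since every $\tau_J$ is fully PPT, all the maps $\cE_1^J$ are completely positive. By (ii), $M=\cE_1^\dag(I)$ satisfies $M^J\le\beta I$ for every $J$, where $\beta=1+(2^k+1)\epsilon$. Define
\be
\cE(\omega)=\frac1\beta\,\cE_1(\omega)+\Tr\Big[\Big(I-\frac M\beta\Big)\omega\Big]\,\sigma^{\otimes m}\ .
\ee
This map preserves the trace. Its second term has completely positive partial transposes, because $(I-M/\beta)^J\ge0$ and $\sigma^J\ge0$. So $\cE$ is a PPT channel.

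By (i), the first term maps $\rho_h^{\otimes n}$ to within $c_k\epsilon$ of $\sigma_h^{\otimes m}$, where $c_k$ depends only on $k$. The second term then has trace at most $c_k\epsilon$. Since $\epsilon$ is arbitrary, Eq.~(\ref{local}) holds. Lemma \ref{Lloc} gives $R_{\PPT_G}(\rho\to\sigma)\ge r$ for every $r<s(\rho\to\sigma)^2$. Together with Section \ref{Sup}, this proves Theorem \ref{Tppt}. \qed

\end{document}
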